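# A Short Proof of the Contrast Property of the Order Statistics Criterion for Blind Separation of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the contrast property of Pham's quantile criterion for separating an invertible instantaneous mixture of independent sources with densities. The local property is reduced to one scalar lemma, which requires smoothness only at the quantiles used by the criterion. When all quantile levels are interior, it holds under finite variances and Pham's stability condition. When a finite end point of the supports is used, finite means suffice and no stability condition is needed. For bounded sources, the global property of the range criterion follows from an inclusion between two boxes. Two examples show the limits of these statements.

**Index Terms**

Separation of sources. Contrast. Independent component analysis. Order statistic. Quantile. Range.

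## I. INTRODUCTION

Contrast functions are a standard tool in blind source separation (see [3] and the review [1]). One observes $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is an unknown invertible matrix and $\mathbf S$ has $K\ge2$ independent components $S_1,\dots,S_K$. One then minimizes a function of a matrix $\mathbf B$ in order to recover the sources as the components of $\mathbf{BX}$. Pham [9] proposed a function $C_d$ built from finitely many quantiles of these components, so that it can be estimated by order statistics. His main result is that $C_d$ is a contrast. It is a local one under conditions recalled in Section III, and a global one when the sources are bounded and only the ranges are used.

The only proof of the local property known to us is that of [9]. It imports a lemma on perturbed conditional expectations, which assumes a continuously differentiable joint density and a domination condition. From this it derives the gradient of $C_d$ at an arbitrary matrix. It then applies the lemma again, to expand the conditional expectations appearing in the gradient.

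In this paper we avoid all of these steps. After its rows are rescaled, a matrix near $\mathbf A^{-1}$ outputs each source plus a small *independent* noise. We trap a quantile of such a sum between two explicit points, by evaluating the distribution function at them. This single argument, which uses only Taylor's formula and dominated convergence, serves for both bounded and unbounded sources. It gives the expansions of [9] at $\mathbf A^{-1}$ under weaker assumptions. The gradient at other matrices is not needed and is not rederived.

The formula for the shift of a quantile under small noise is not new. It belongs to the small variance approximations initiated in [2] (see [7], where three bounded derivatives of the density and four moments of the noise are assumed), and it is known in risk theory [6], [8]. Viewing an output as a slightly contaminated source is also the approach of [14] to the exact entropy. Our contribution is the direct proof under pointwise assumptions and the resulting reduction of the argument of [9].

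The global property already has short proofs. They compute the range of a mixture and then bound a determinant, by its permutation expansion [9] or by Hadamard's inequality (see [10], [5], and also [11], [13]). Our proof omits both computations, but here the gain is small and the ideas are known. The volume interpretation is in [9], and the role of the vertices of the support is familiar in bounded component analysis [4], [5], [12].

All proofs are given in the Appendix. The symbol $^{\mathrm T}$ denotes transposition and $\|\cdot\|$ the Euclidean norm.

## II. METHOD

Throughout, the sources are assumed to have densities. The distribution function of $S_i$ is written $F_i$. For a random variable $Y$ and $0<u<1$, let
$$Q_Y(u)=\inf\{y:P(Y\le y)\ge u\},$$
and let $Q_Y(0)$ and $Q_Y(1)$ be the essential infimum and supremum of $Y$. Fix levels $0\le u_1<\dots<u_L\le1$, with $L\ge2$. The weights $w_l=(u_l-u_{l-1})/(u_L-u_1)$, $2\le l\le L$, sum to 1. Up to an additive constant, the criterion of [9] is
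$$C_d(\mathbf B)=\sum_{i=1}^K\sum_{l=2}^L w_l\ln\big[Q_{(\mathbf{BX})_i}(u_l)-Q_{(\mathbf{BX})_i}(u_{l-1})\big]-\ln|\det\mathbf B|,\tag{2.1}$$
for invertible $\mathbf B$. The outputs have densities, so the spacings in (2.1) are positive and $C_d$ takes values in $(-\infty,+\infty]$. The criterion is unchanged if a source is translated or a row of $\mathbf B$ is multiplied by a positive number.

We write
$$q_{il}=Q_{S_i}(u_l),\qquad \Delta_{il}=q_{il}-q_{i,l-1},$$
and assume that all $q_{il}$ are finite, which just says that $C_d(\mathbf A^{-1})<\infty$. For a matrix $\epsilon$ with entries $\epsilon_{ij}$, put
$$D(\epsilon)=C_d(\mathbf A^{-1}+\epsilon\mathbf A^{-1})-C_d(\mathbf A^{-1}),\qquad|\epsilon|=\Big(\sum_{i\ne j}\epsilon_{ij}^2\Big)^{1/2}.$$
Scale invariance makes $D$ vanish on small diagonal matrices. We call $C_d$ a *local contrast* if $D(\epsilon)>0$ for every other sufficiently small $\epsilon$. Our method is to expand $D$ itself as $\epsilon\to0$, without differentiating the criterion.

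## III. THE LOCAL CONTRAST PROPERTY

The order of the leading term of $D$ depends on whether the levels include an end point of $[0,1]$.

### A. The case of interior levels

This case covers sources supported on the whole line.

**Proposition 1:** *Let $0<u_1$ and $u_L<1$. Suppose that each $S_i$ has finite variance $\sigma_i^2$, and that $F_i$ is twice differentiable at each $q_{il}$, with $F_i'(q_{il})>0$. Put $\psi_i=-F_i''/F_i'$ at these points and*
$$\omega_i=\sum_{l=2}^Lw_l\,\frac{\psi_i(q_{il})-\psi_i(q_{i,l-1})}{\Delta_{il}}.$$
*Then, as $\epsilon\to0$,*
$$D(\epsilon)=\frac12\sum_{i\ne j}\big(\omega_i\sigma_j^2\epsilon_{ij}^2+\epsilon_{ij}\epsilon_{ji}\big)+o(|\epsilon|^2).\tag{3.1}$$
*Hence $\mathbf A^{-1}$ is a stationary point of $C_d$, and $C_d$ is a local contrast if*
$$\omega_i>0\ \text{ for all } i,\qquad\omega_i\omega_j\sigma_i^2\sigma_j^2>1\ \text{ for all } i\ne j.\tag{3.2}$$
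*In particular, this holds if $\omega_i\sigma_i^2\ge1$ for all $i$, with equality for at most one $i$.*

The last condition is the stability condition of [9], where $\omega_i$ is interpreted as a Riemann sum for the Fisher information of $S_i$. Wherever $C_d$ is twice differentiable at $\mathbf A^{-1}$, (3.1) identifies its relative Hessian with that of [9, Proposition 2]. A sufficient condition for such differentiability follows the proof.

### B. The case of an extreme level

Let $M_j(t)$ be the essential supremum of $t(S_j-\mathrm ES_j)$. For a bounded source,
$$M_j(t)=\max\{tQ_{S_j}(0),\,tQ_{S_j}(1)\}-t\,\mathrm ES_j.$$
Put $\alpha_i=w_2/\Delta_{i2}$ if $u_1=0$, and $\alpha_i=0$ otherwise. Put $\beta_i=w_L/\Delta_{iL}$ if $u_L=1$, and $\beta_i=0$ otherwise. We use the convention $0\cdot\infty=0$.

**Proposition 2:** *Suppose that the sources have finite means, and that $F_i$ has a positive derivative at $q_{il}$ whenever $0<u_l<1$. Then, as $\epsilon\to0$,*
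$$D(\epsilon)=\sum_{i\ne j}\big[\alpha_iM_j(-\epsilon_{ij})+\beta_iM_j(\epsilon_{ij})\big]+o(|\epsilon|),\tag{3.3}$$
*the two sides being infinite together. If $u_1=0$ or $u_L=1$, there is $c>0$ such that $D(\epsilon)\ge c|\epsilon|$ for all small $\epsilon$. Thus $C_d$ is then a local contrast, and it is not differentiable at $\mathbf A^{-1}$.*

For bounded sources with $u_1=0$ and $u_L=1$, this is [9, Proposition 3], whose second denominator should read $Q_{S_i}(u_2)-Q_{S_i}(0)$. The statement also covers sources bounded on one side only, and densities which jump at the ends of their support. With interior levels the sum in (3.3) vanishes, so stationarity requires only first moments.

## IV. THE GLOBAL CONTRAST BASED ON THE RANGES

Let $C^*$ denote $C_d$ for $L=2$, $u_1=0$, $u_2=1$. It involves only the ranges of the outputs. The following is [9, Proposition 4].

**Proposition 3:** *Suppose that the sources are bounded. Then $C^*(\mathbf B)\ge C^*(\mathbf A^{-1})$ for every invertible $\mathbf B$. Equality holds if and only if $\mathbf{BA}$ is the product of a permutation matrix and an invertible diagonal matrix.*

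The proof does not use the densities. It applies to any independent, bounded, nonconstant sources.

## V. SOME EXAMPLES

Both examples have $K=2$, $\mathbf A=\mathbf I$ and identically distributed sources. They are not used in the proofs.

*The sign condition in (3.2) is needed.* It is left implicit in the discussion of positive definiteness in [9]. Let each source be the equal mixture of $\mathcal N(-2,1)$ and $\mathcal N(2,1)$, so that $\sigma_i^2=5$ and $\psi_i(s)=s-2\tanh2s$. Take $L=2$, $u_1=F_1(-1)$, $u_2=F_1(1)$. Then $\omega_i=1-2\tanh2<-0.9$. The product condition in (3.2) holds, but the form in (3.1) is negative definite, so $\mathbf I$ is a local maximum.

*The minimum in Proposition 2 need not be global.* Take the levels $0,\frac13,\frac23,1$ and $S_i=U_i+\eta V_i$, with $0<\eta<\frac12$ and all four variables independent. Here $V_i$ is uniform on $[-1,1]$, and $U_i$ takes each of the values $\pm1$ with probability $0.45$ and each of $\pm2$ with probability $0.05$. Proposition 2 applies. All source spacings are at least 1, so $C_d(\mathbf I)\ge0$.

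Now let $\mathbf B$ have outputs $S_1+S_2$ and $S_1-S_2$. Each is symmetric and lies in $[-2\eta,2\eta]$ with probability at least $2(0.45^2+0.05^2)=0.41>\frac13$. Its middle spacing is therefore at most $4\eta$, while the other two are at most 10. Thus $C_d(\mathbf B)\le\frac23\ln(400\eta)-\ln2$, which is negative for small $\eta$.

## APPENDIX

### A. Quantiles under a small independent noise

**Lemma 1:** *Let $k\in\{1,2\}$ and $0<u<1$. Let $Y$ have a distribution function $F$ which is $k$ times differentiable at $q=Q_Y(u)$, with $a=F'(q)>0$. Put $b=0$ if $k=1$, and $b=-F''(q)/(2a)$ if $k=2$. Let $\mathbf W$ be a centered random vector independent of $Y$, with $\mathrm E\|\mathbf W\|^k<\infty$, and let $Z=\mathbf e^{\mathrm T}\mathbf W$. Then, as $\mathbf e\to\mathbf0$,*
$$Q_{Y+Z}(u)=q+b\,\mathrm EZ^k+o(\|\mathbf e\|^k).$$

*Proof.* Continuity at $q$ gives $F(q)=u$. By Taylor's formula,
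$$F(q+x)=u+a(x-bx^k)+x^k\rho(x),$$
where $\rho(x)\to0=\rho(0)$ as $x\to0$. Since $F$ is bounded, $\rho$ is bounded on the whole line.

Fix a real $c\neq0$ and put $t=b\,\mathrm EZ^k+c\|\mathbf e\|^k$, which is $O(\|\mathbf e\|^k)$. By independence and $\mathrm EZ=0$,
$$P(Y+Z\le q+t)=\mathrm EF(q+t-Z)=u+a\big(c\|\mathbf e\|^k-bt^2\big)+\mathrm E\big[(t-Z)^k\rho(t-Z)\big].$$
For $\|\mathbf e\|\le1$ we have $|t-Z|\le\|\mathbf e\|(m+\|\mathbf W\|)$, with $m$ a constant. The last expectation is therefore $o(\|\mathbf e\|^k)$ by dominated convergence. So is $t^2$, and hence
$$P(Y+Z\le q+t)=u+\big(ac+o(1)\big)\|\mathbf e\|^k.$$
For small $\mathbf e\ne\mathbf0$, this probability is above $u$ if $c>0$ and below $u$ if $c<0$. Thus, for every $c>0$, the quantile $Q_{Y+Z}(u)$ eventually lies between the two points $q+b\,\mathrm EZ^k\pm c\|\mathbf e\|^k$. ∎

### B. Proofs of the propositions

For Propositions 1 and 2 we may center the sources. We may also assume that $\epsilon$ has zero diagonal. Indeed, dividing the $i$-th row of $\mathbf I+\epsilon$ by $1+\epsilon_{ii}$ preserves $D$ and multiplies each off-diagonal entry by $1+o(1)$, a change absorbed by the remainders in (3.1) and (3.3).

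The $i$-th output is then $S_i+Z_i$, where $Z_i=\sum_{j\ne i}\epsilon_{ij}S_j$ is centered and independent of $S_i$. With $\delta_{il}=Q_{S_i+Z_i}(u_l)-q_{il}$, definition (2.1) reads
$$D(\epsilon)=\sum_{i=1}^K\sum_{l=2}^Lw_l\ln\Big(1+\frac{\delta_{il}-\delta_{i,l-1}}{\Delta_{il}}\Big)-\ln\det(\mathbf I+\epsilon).\tag{A.1}$$
In the expansion of the determinant, only the identity and the transpositions give terms of degree less than three. Hence
$$-\ln\det(\mathbf I+\epsilon)=\sum_{i<j}\epsilon_{ij}\epsilon_{ji}+O(|\epsilon|^3).\tag{A.2}$$

**Proof of Proposition 1**

Lemma 1 with $k=2$ gives
$$\delta_{il}=\tfrac12\psi_i(q_{il})\sum_{j\ne i}\sigma_j^2\epsilon_{ij}^2+o(|\epsilon|^2).$$
Inserting this and (A.2) into (A.1), and using $\ln(1+x)=x+O(x^2)$, yields (3.1). The quadratic form in (3.1) is the sum over $i<j$ of
$$\tfrac12\big(\omega_i\sigma_j^2\epsilon_{ij}^2+2\epsilon_{ij}\epsilon_{ji}+\omega_j\sigma_i^2\epsilon_{ji}^2\big).$$
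These binary forms are all positive definite exactly when (3.2) holds, and their sum then dominates the remainder. ∎

*Remark.* If, in addition, the densities and their first derivatives are bounded and continuous, then $\mathrm EF_i(x-Z_i)$ is twice continuously differentiable in $(x,\epsilon)$, by differentiation under the expectation. By the implicit function theorem, so are the $\delta_{il}$ near $\epsilon=0$, and hence so is $C_d$ near $\mathbf A^{-1}$. The contrast property does not depend on this fact.

**Proof of Proposition 2**

At an interior level, Lemma 1 with $k=1$ gives $\delta_{il}=o(|\epsilon|)$. For the extreme levels, note that essential suprema of independent variables add, since events of positive probability for the separate variables occur together with positive probability. Therefore
$$\delta_{iL}=\sum_{j\ne i}M_j(\epsilon_{ij})\quad\text{if }u_L=1,\qquad-\delta_{i1}=\sum_{j\ne i}M_j(-\epsilon_{ij})\quad\text{if }u_1=0.$$
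If one of these sums is infinite, both sides of (3.3) equal $+\infty$. Otherwise they are $O(|\epsilon|)$, because $M_j(t)=|t|M_j(\operatorname{sign}t)$ for $t\neq0$. Then (A.1) and (A.2) give
$$D(\epsilon)=\sum_i(\beta_i\delta_{iL}-\alpha_i\delta_{i1})+o(|\epsilon|),$$
which is (3.3).

A centered nonconstant variable takes both signs with positive probability, so $M_j(\pm1)>0$. If $u_1=0$ or $u_L=1$, then also $\alpha_i+\beta_i>0$ for every $i$. The sum in (3.3) is then at least a positive multiple of $|\epsilon|$, and it dominates the remainder. ∎

**Proof of Proposition 3**

Put $\mathbf G=\mathbf{BA}$. Let $\Pi$ and $\Pi'$ be the smallest closed boxes, with edges parallel to the axes, which almost surely contain $\mathbf S$ and $\mathbf{GS}$ respectively. Their side lengths are the ranges of the components, so
$$C^*(\mathbf B)-C^*(\mathbf A^{-1})=\ln\frac{\operatorname{vol}\Pi'}{\operatorname{vol}(\mathbf G\Pi)}.$$
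By independence, every vertex of $\Pi$ belongs to the support of $\mathbf S$. Its image lies in $\Pi'$, and convexity gives $\mathbf G\Pi\subset\Pi'$. This proves the inequality.

A closed proper subset of a box has smaller volume, so equality holds exactly when $\mathbf G\Pi=\Pi'$. In that case $\mathbf G$ maps edges to edges, so each of its columns is parallel to a coordinate axis. Being invertible, $\mathbf G$ is then a permutation matrix times a diagonal matrix. Conversely, any such $\mathbf G$ maps $\Pi$ onto $\Pi'$. ∎
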